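# Lower Bounds for Approximating the Mismatch String Kernel by Sorting and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of Kuksa et al. and Farhan et al. for the $(k,m)$-mismatch kernel see two sequences only through one subroutine, which counts the pairs of $k$-mers that agree on a chosen set of positions. Farhan et al. state that $O(k)$ calls give additive error below $I_{\max}$, the size of a mismatch neighborhood. We show that this statement is false, and that no adaptive or randomized algorithm limited to this subroutine can achieve it.

Our bounds in this model are unconditional and concern worst-case inputs. Over every alphabet, for $1\le m\le k/6$ and long enough sequences, error $I_{\max}$ requires at least $1/15$ of the calls made by exact evaluation. For binary sequences with at most $n$ $k$-mers, a suitable $k=O(\log n)$ and $m=(k-1)/2$, error $nI_{\max}$ requires $n^{2-o(1)}$ calls, which is optimal. In the same setting, even error $n^2I_{\max}/k^6$ requires $n^{1.169}$ calls.

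For unrestricted algorithms we give a reduction. Error $I_{\max}$ in time $n^ck^{O(1)}$, over any one fixed alphabet, would solve Max-3-SAT on $N$ variables in randomized time $O(2^{(3c/4+\eta)N})$ for every $\eta>0$.

## 1 Introduction

String kernels let a support vector machine classify proteins, music and text without aligning the sequences. The $(k,m)$-mismatch kernel [1] compares every $k$-mer of one sequence with every $k$-mer of another. A pair at Hamming distance $d$ contributes $I_d$, the number of words within distance $m$ of both. The largest contribution is $I_{\max}=I_0$. For sequences with at most $n$ $k$-mers, the kernel therefore lies between $0$ and $n^2I_{\max}$, and $n^2$ comparisons evaluate it.

Kuksa, Huang and Pavlovic [2] avoid these comparisons by sorting. For a set of positions, called a *mask*, one sort counts the pairs that agree on the mask. The kernel is a linear combination of these counts over all masks omitting at most $2m$ positions, of which there can be $2^k$. Farhan, Tariq, Zaman, Shabbir and Khan [3] call the subroutine SORT-ENUMERATE and run it on a constant number of random masks of each size. Their Theorems 3.10 and 3.13 state that this takes time $O(k^2n\log n)$ and has error below $\epsilon I_{\max}$ with probability greater than $1-\delta$.

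A small example (Section 4) shows that their algorithm does not have this guarantee. One might hope to recover it with a few more samples, an adaptive choice of masks, a nonlinear estimator, or a larger error tolerance. This paper studies all such repairs together. We allow any computation on the counts and charge only for the calls.

We obtain the following worst-case bounds.

| Alphabet | Parameters | Additive error | Calls needed | Calls sufficient |
|---|---|---|---|---|
| any | $1\le m\le k/6$, $n\ge 3\cdot2^k+I_{\max}$ | $I_{\max}$ | $\frac1{15}\sum_{i\le2m}\binom ki$ | $\sum_{i\le2m}\binom ki$ |
| any | some $k\le\log_2n$ and $m$ | $I_{\max}$ | $\Omega(2^k/\sqrt k)=\Omega(n/\log^{5/2}n)$ | $2^k$ |
| binary | some $k=O(\log n)$, $m=\frac{k-1}2$ | $nI_{\max}$ | $n^{2-o(1)}$ | $kn^2+1$ |
| binary | as in the previous row | $n^2I_{\max}/k^6$ | $n^{1.169}$ | $kn^2+1$ |

Each call sorts all the $k$-mers, so the last three rows mean essentially quadratic time or worse. The error in the last row is only a polylogarithmic factor better than that of answering zero. Averaging over $O(k^{12})$ random pairs of $k$-mers achieves it, by Chebyshev's inequality. Achieving it with SORT-ENUMERATE is slower than comparing all pairs.

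The quadratic bound holds although the two sequences contain only $O(n)$ bits. We perturb both sequences so that neither perturbation alone changes any count between them. Together they change exactly one count, whose mask can be any of $n^{2-o(1)}$ candidates.

Finally, we show that reaching the stated time and accuracy by any other method would solve Max-3-SAT in time $O(2^{(3/4+\eta)N})$.

## 2 Related Work

Decomposition into mask counts is used for exact evaluation in [2] and in GaKCo [4]. Sampling of masks is used in [3], in FastSK [5] for the related gapped $k$-mer kernel, and in [6]. We know of no earlier lower bound for adaptive use of these counts.

Up to an additive constant and a sign, the counts form a coverage function of the mask. Chakrabarty and Huang [7] reconstruct coverage functions of small support from value queries, and prove an exponential lower bound for testing coverage. Our upper bound is a version of their reconstruction result. Alternating sums over a subcube are a standard way to hide information from such queries; compare [7, 8]. Here the perturbed function must also be the disagreement distribution of two actual sequences, and for the quadratic bound the sequences must be far shorter than its support. We realize spectra by Euler tours, as in [9].

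Deciding whether the kernel is positive amounts to finding a common substring with at most $2m$ mismatches. That problem has a quadratic lower bound under the Strong Exponential Time Hypothesis (SETH) [10], but an estimate with error $I_{\max}$ need not decide it. SETH bounds for Gaussian kernel sums require error $n^{-\beta}$ for an unspecified constant $\beta$ [11].

Moreover, preprints of 2026 refute SETH, as recounted in [12], and the Max-3-SAT hypothesis [12, 13, 14]. We assume neither, and state our result for unrestricted algorithms as a reduction with an explicit exponent. It uses split-and-list [15], randomized Hadamard transforms [16], and the idea of extracting a count from linear combinations of kernel values [17].

## 3 Lower Bounds for Kernel Computation

We first define the model and estimate the weight of each count in the kernel. We then construct the hard sequences.

**The kernel:** The alphabet $\Sigma$ has size $s\ge2$ and contains the letters $0$ and $1$. The *spectrum* $\mu_X(\alpha)$ is the number of occurrences of the $k$-mer $\alpha$ in $X$, and $n_X=\sum_\alpha\mu_X(\alpha)$. The kernel is
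$$K(X,Y)=\sum_{\alpha,\beta}\mu_X(\alpha)\mu_Y(\beta)\,I_{d(\alpha,\beta)}.$$

**The counts:** For a mask $\theta\subseteq[k]$ and real functions $\mu,\mu'$ on $k$-mers, let
$$f_\theta(\mu,\mu')=\sum_{\alpha|_\theta=\beta|_\theta}\mu(\alpha)\mu'(\beta).$$
A call to SORT-ENUMERATE returns $f_\theta(X,Y)=f_\theta(\mu_X,\mu_Y)$.

**Problem 3.1.** *Given $k,m,s$ and $n_X,n_Y\le n$, and with access to $X,Y$ only through calls, output a number within $E$ of $K(X,Y)$ with probability at least $2/3$.*

Masks may have any size and may be chosen adaptively. We say that *error $E$ needs $Q$ calls* if every algorithm for Problem 3.1 makes at least $Q$ calls in the worst case.

Write $\nabla I_d=I_d-I_{d+1}$, and define the *weights* $c_i=\nabla^{k-i}I_i$ for $0\le i\le k$. We use three facts.

**Fact 3.2.** $K(X,Y)=\sum_{\theta}c_{k-|\theta|}\,f_\theta(X,Y)$.

A pair at distance $d$ is counted by $\binom{k-d}{i-d}$ masks that omit $i$ positions. Since $1-\nabla$ shifts the index by one, the total weight of the pair is
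$$\sum_{i\ge d}\binom{k-d}{i-d}\nabla^{k-i}(1-\nabla)^{i-d}I_d=I_d.$$

Call a function $\mu$ on $\{0,1\}^k$ *balanced* if $\mu(0w)+\mu(1w)=\mu(w0)+\mu(w1)$ for all $w\in\{0,1\}^{k-1}$. Regard each $k$-mer as an edge from its prefix of length $k-1$ to its suffix of length $k-1$.

**Fact 3.3.** *A balanced function with nonnegative integer values and connected support is the spectrum of a sequence.*

The sequence is spelled by an Euler tour of the corresponding multigraph.

Call a function on $\{0,1\}^k$ *even* at a position if flipping that bit preserves it, and *odd* if flipping that bit negates it.

**Fact 3.4.** *A function that is odd at positions $1$ and $k$ is balanced. If $\mu$ is even and $p$ is odd at the same position, then $f_\theta(\mu,p)=0$ for every $\theta$.*

In the first claim, both sides of the balance equation vanish. For the second, flipping the same bit in both arguments preserves $f_\theta$, and here it also negates it.

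**Lemma 3.5.** *Let $(X_*,Y_*)$ be a fixed input and $(X,Y)$ a random input with the same lengths. Suppose that always $|K(X,Y)-K(X_*,Y_*)|>2E$, and that for every $\theta$,*
$$\Pr[f_\theta(X,Y)\ne f_\theta(X_*,Y_*)]\le\gamma .$$
*Then error $E$ needs $1/(3\gamma)$ calls.*

*Proof.* Suppose the algorithm makes at most $Q$ calls. Fixing its coins fixes the masks it uses on $(X_*,Y_*)$. With probability at least $1-Q\gamma$, these masks have the same counts on $(X,Y)$. The two runs then give the same output, which is wrong for at least one input. Averaging over the coins gives $1-Q\gamma\le1/3+1/3$. ∎

### 3.1 Size of the Weights

A superscript $(m)$ shows the dependence on $m$ when we vary it.

**Lemma 3.6.** *Let $0\le d\le k-1$. Then $\nabla I_d$ is the number of $(k-1)$-mers at distance exactly $m$ from each of two $(k-1)$-mers at distance $d$. Consequently, for $0<\rho\le1$,*
$$\sum_{m=0}^{k-1}\rho^m\,\nabla I^{(m)}_d=(1+(s-1)\rho)^{k-1}\,\mathbb E[\xi^d],\qquad 
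\xi=\frac{(s-2)\rho+2\sqrt\rho\cos\varphi}{1+(s-1)\rho},\tag{1}$$
*where $\varphi$ is uniform on $[0,\pi]$. Moreover, $|\xi|\le1$.*

*Proof.* Fix the two $(k-1)$-mers. Let $P(i,j)$ count the words within distance $i$ of the first and within distance $j$ of the second. Appending equal letters to them, or different letters, gives respectively
$$I_d=P(m,m)+(s-1)P(m-1,m-1),$$
$$I_{d+1}=P(m,m-1)+P(m-1,m)+(s-2)P(m-1,m-1).$$
Subtraction proves the first claim.

The generating function of the two exact distances is
$$(1+(s-1)uv)^{k-1-d}(u+v+(s-2)uv)^d.$$
Substitute $u=\sqrt\rho\,e^{\mathrm i\varphi}$ and $v=\sqrt\rho\,e^{-\mathrm i\varphi}$. Averaging over a full period keeps the terms with equal exponents. The function is even in $\varphi$, so this gives (1). Finally, $2\sqrt\rho\le1+\rho$ gives $|\xi|\le1$. ∎

**Corollary 3.7.**

1. *If $2m\le k$, then $c_{2m}=\binom{2m}m$.*
2. *For every $s$, every $k$ and every even $i<k$, some $m$ has $c_i\ge I_{\max}/(9k^22^k)$.*
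3. *If $s=2$ and $k=2m+1$, then $c_i\ge2^{k-i-2}I_{\max}/k$ for every even $i\le k-3$.*

*Proof.* For part 1, $I_{2m}=\binom{2m}m$, and $I_d=0$ for $d>2m$.

For part 2, take $\rho=1/(s-1)$ and apply $\nabla^{k-1-i}$ to (1):
$$\sum_{m=0}^{k-1}\rho^mc_i^{(m)}=2^{k-1}\,\mathbb E[\xi^i(1-\xi)^{k-1-i}].$$
The integrand is nonnegative because $i$ is even. The function $\xi(\varphi)$ is $1$-Lipschitz and equals $1/2$ at $\varphi_0=\arccos(\sqrt\rho/2)\in[\pi/3,\pi/2]$. With probability $1/(\pi k)$ we have $|\varphi-\varphi_0|\le1/(2k)$, and then both $\xi$ and $1-\xi$ are at least $(1-1/k)/2$. The sum is therefore at least $1/(e\pi k)$, and one term is at least $1/(9k^2)$. It remains to note that
$$\rho^mI_0^{(m)}=\sum_{j\le m}\binom kj\rho^{m-j}\le2^k.$$

For part 3, $I_{\max}=4^m$. Lemma 3.6 gives $\nabla I_d=0$ for odd $d$. For even $d=2j$, the standard bound $\binom{2j}j\ge4^j/\sqrt{4j+1}$ gives
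$$\nabla I_{2j}=\binom{2j}j\binom{2m-2j}{m-j}\ge\frac{4^m}{2m+1}.$$
In the expansion $c_i=\sum_t(-1)^t\binom{k-1-i}t\nabla I_{i+t}$, only even $t$ contribute. Their binomial coefficients sum to $2^{k-i-2}$. ∎

### 3.2 Arbitrary Alphabets

**Theorem 3.8.** *Let $s\ge2$. The following bounds hold even if all values $f_\theta(X,X)$ and $f_\theta(Y,Y)$ are given for free.*

*(a) If $2\le2m\le k-2$ and $n\ge3\cdot2^k+I_{\max}$, error $I_{\max}$ needs $\frac13\binom{k-2}{2m}$ calls. For $m\le k/6$, this is at least $\frac1{15}\sum_{i\le2m}\binom ki$.*

*(b) For every large $n$, there are $k\le\log_2n$ and $m$ for which error $I_{\max}$ needs $\Omega(2^k/\sqrt k)=\Omega(n/\log^{5/2}n)$ calls.*

*Proof.* Fix $i\le k-2$. Let $X$ be a run of zeros with $n$ $k$-mers. Write $\delta_w$ for the indicator of a word $w$, and $\mathbf 1$ for the constant function $1$ on $\{0,1\}^k$. Choose $\tau$ uniformly among the $\binom{k-2}i$ masks of size $k-i$ that contain $1$ and $k$. Put
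$$g_\tau=\bigotimes_{t\in\tau}(\delta_1-\delta_0)\otimes\bigotimes_{t\notin\tau}\delta_1,\qquad
\mu_*=2\cdot\mathbf 1+2^{k-i-1}\delta_{1^k},\qquad \mu_\tau=\mu_*-g_\tau ,$$
where the factor indexed by $t$ acts on position $t$.

Both $\mu_*$ and $\mu_\tau$ are balanced, integer-valued and positive on $\{0,1\}^k$. By Fact 3.3 they are the spectra of sequences $Y_*$ and $Y_\tau$. These have the same number of $k$-mers, at most $3\cdot2^k$.

On product functions, $f_\theta$ factors over the positions. This gives
$$f_\theta(\mathbf 1,g_\tau)=0,\qquad f_\theta(\delta_{1^k},g_\tau)=[\tau\subseteq\theta],\qquad f_\theta(g_\tau,g_\tau)=2^{k-i}[\tau\subseteq\theta].$$
Hence $f_\theta(Y_\tau,Y_\tau)=f_\theta(Y_*,Y_*)$ for every $\theta$, and the free information is the same for all these inputs. Likewise,
$$f_\theta(\delta_{0^k},g_\tau)=(-1)^{k-i}[\theta=\tau].$$
Replacing $Y_*$ by $Y_\tau$ thus changes only the count at $\tau$. By Fact 3.2, it changes the kernel by $n|c_i|$. If $n|c_i|>2I_{\max}$, Lemma 3.5 gives the lower bound $\frac13\binom{k-2}i$.

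For (a), take $i=2m$, so that $c_i\ge2$. When $m\le k/6$, we have $\sum_{i\le2m}\binom ki\le2\binom k{2m}$ and $\binom{k-2}{2m}\ge\frac25\binom k{2m}$.

For (b), take the largest $k$ with $19k^22^k\le n$, an even $i$ within $1$ of $(k-2)/2$, and the $m$ given by part 2 of Corollary 3.7. ∎

### 3.3 A Tight Quadratic Bound

We begin with the upper bound, which follows the idea of [7].

**Theorem 3.9.** *For all $k,m,s$, the kernel can be computed exactly and deterministically with at most $kn^2+1$ calls.*

*Proof.* Let $h(W)$ count the pairs of $k$-mers that disagree exactly on $W$. Then $f_{[k]\setminus W}=\sum_{U\subseteq W}h(U)$. We find the nonzero values of $h$ one at a time, and subtract those already found from every later answer. The residual answer is nonnegative and monotone in $W$.

While the residual at $[k]$ is positive, start from $W=[k]$ and try to delete each position once. Keep a deletion if the residual stays positive. The final $W$ is minimal with positive residual, so that residual is a new value $h(W)$. Each round uses $k$ calls, and there are at most $n^2$ rounds. Finally, $K=\sum_Wh(W)I_{|W|}$. ∎

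**Theorem 3.10.** *Let $s=2$. For every large $n$ there is an odd $k=(2+o(1))\log_2n$ such that, with $m=(k-1)/2$:*

*(a) error $nI_{\max}$ needs $n^{2-o(1)}$ calls;*

*(b) error $n^2I_{\max}/k^6$ needs $n^{2\log_2(3/2)-o(1)}\ge n^{1.169}$ calls.*

All kernel values are at most $n^2I_{\max}$. Part (b) therefore also applies to relative error $k^{-6}$, and to error $k^{-6}\sqrt{K(X,X)K(Y,Y)}$.

*Proof.* For odd $q\ge5$, set
$$k=q^2,\qquad a=2q-1,\qquad \ell=(q-1)^2/2,\qquad n_0=2k^22^{a+\ell}.$$
Then $k=a+2\ell$, and $\ell$ is even. The construction is summarized in the following lemma, which we prove afterwards.

**Lemma 3.11.** *Let $0\le j\le\ell$ and $1\le\nu\le\min\{2^j,\binom\ell j\}$ be integers, and let $M$ be a positive integer. There are a fixed pair and a random pair of binary sequences, all with the same number of $k$-mers, at most $Mn_0$, with these properties.*

1. *The counts of the random pair exceed those of the fixed pair by $2^aM^2$ at exactly $\nu^2$ masks, each of size $k-2j$. All other counts agree.*
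2. *Each mask is among these with probability at most $\big(\nu/\binom\ell j\big)^2$.*

Take the largest odd $q$ with $n_0\le n$, and let $M=\lfloor n/n_0\rfloor$. Then $Mn_0\ge n/2$ and $\ell=\log_2n-O(\sqrt{\log n})$. By Fact 3.2 and part 3 of Corollary 3.7, the kernels of the two pairs differ by
$$G=2^aM^2\nu^2c_{2j}\ \ge\ \Big(\frac\nu{2^j}\Big)^2\frac{(Mn_0)^2I_{\max}}{16k^5}\ \ge\ \Big(\frac\nu{2^j}\Big)^2\frac{n^2I_{\max}}{64k^5}.$$
By Lemma 3.5, any error below $G/2$ needs $\frac13\big(\binom\ell j/\nu\big)^2$ calls.

For (a), take $j=\ell/2$ and $\nu=1$. Since $n\ge n_0$, we get $G\ge2^anI_{\max}/(32k^3)$, which exceeds $2nI_{\max}$ for large $q$. The lower bound on calls is $\frac13\binom\ell{\ell/2}^2=n^{2-o(1)}$.

For (b), take $j=\lfloor\ell/3\rfloor$ and $\nu=2^j$, which is allowed because $\binom\ell j\ge3^j$. Then $G>2n^2I_{\max}/k^6$ once $k>128$. Stirling's formula gives $\binom\ell j/2^j=(3/2)^{\ell-o(\ell)}$, which yields the stated bound. ∎

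*Proof of Lemma 3.11.* It suffices to treat $M=1$, since multiplying all spectra by $M$ multiplies all counts by $M^2$. Let
$$A=\{1,\dots,q\}\cup\{2q,3q,\dots,q^2\}.$$
This set has $a$ elements and contains $1$ and $k$. Split the other positions into sets $L_1,L_2$ of size $\ell$. We identify a binary word on either set with a subset $u\subseteq[\ell]$.

**Step 1: an evenly spread family.** Put
$$\lambda_u=\nu\binom{|u|}j\Big/\binom\ell j,\qquad R(u)=\lceil6\lambda_u\rceil+\ell+1 .$$
In a uniformly random family of $\nu$ distinct $j$-subsets of $[\ell]$, the probability that at least $t$ members lie in $u$ is at most $\lambda_u^t/t!\le(e\lambda_u/t)^t$. For $t=R(u)$ this is at most $2^{-\ell-1}$. By a union bound, some family has fewer than $R(u)$ members inside every $u$.

Let $\mathcal F_1,\mathcal F_2$ be the images of this family under two independent uniform permutations of $[\ell]$. They have the same property, because $R(u)$ depends only on $|u|$. For $e=1,2$, define
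$$g_e(u)=(-1)^{|u|-j}\,|\{S\in\mathcal F_e:S\subseteq u\}|.$$
Then $|g_e|<R$, and inclusion–exclusion gives
$$\sum_{u\subseteq W}g_e(u)=[W\in\mathcal F_e].\tag{2}$$
Also $\sum_u\lambda_u=\nu2^{\ell-j}\le2^\ell$, so $\sum_uR(u)\le(\ell+8)2^\ell\le k2^\ell$.

**Step 2: the fixed pair.** For $e\in\{1,2\}$ and $u\subseteq[\ell]$, define a random string $z^{e,u}$ on the positions $-k+1,\dots,2k$. It has independent uniform bits at $1,\dots,q-1$ and at all multiples of $q$. It equals $u$ on $L_e$, and is zero elsewhere. For $-k\le t\le k$, put
$$\mu_{e,t}(w)=2^a\sum_uR(u)\Pr\big[z^{e,u}_{t+1}\cdots z^{e,u}_{t+k}=w\big],\qquad \mu_e=\sum_{t=-k}^{k-1}\mu_{e,t}.$$
We check the hypotheses of Fact 3.3.

- A window of length $k$ contains at most $q+(q-1)=a$ random bits, so the values are integers.
- The suffix marginal of $\mu_{e,t}$ is the prefix marginal of $\mu_{e,t+1}$, and $\mu_{e,k}=\mu_{e,-k}$. Hence $\mu_e$ is balanced.
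- Since $R>0$ everywhere, deleting the first letter and appending $0$ maps the support of $\mu_{e,t}$ into that of $\mu_{e,t+1}$. Every edge in the support is therefore connected to $0^k$.

So $\mu_1$ and $\mu_2$ are the spectra of two sequences, which form the fixed pair. Each has $2k\cdot2^a\sum_uR(u)\le n_0$ $k$-mers.

Among any $q$ consecutive integers there is a multiple of $q$. Thus **each $\mu_{e,t}$ is even at one of the positions $1,\dots,q$.**

**Step 3: the random pair.** Define
$$p_e(w)=(-1)^{\sum_{t\in A}w_t}\;g_e(w|_{L_e})\;[w|_{L_{3-e}}=0].$$
This function is odd at every position of $A$. In particular, it is balanced and sums to zero. Since $\mu_{e,0}(w)=R(w|_{L_e})[w|_{L_{3-e}}=0]$ and $|g_e|<R$, the function $\mu_e+p_e$ is nonnegative and has the same support as $\mu_e$. It is therefore the spectrum of a sequence of the same length. These two sequences form the random pair.

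By Fact 3.4 and the last observation of Step 2, $f_\theta(p_1,\mu_2)=f_\theta(\mu_1,p_2)=0$. Consequently,
$$f_\theta(\mu_1+p_1,\mu_2+p_2)-f_\theta(\mu_1,\mu_2)=f_\theta(p_1,p_2).$$
The right side factors over $A$, $L_1$ and $L_2$. A position of $A$ contributes $2$ if it lies in $\theta$, and $0$ otherwise. On $L_e$ the other word is zero, so $L_e$ contributes $\sum_{u\subseteq L_e\setminus\theta}g_e(u)$. By (2),
$$f_\theta(p_1,p_2)=2^a\,[A\subseteq\theta]\,[L_1\setminus\theta\in\mathcal F_1]\,[L_2\setminus\theta\in\mathcal F_2].$$
This proves property 1. Property 2 follows because the two families are independent, and each contains a given $j$-set with probability $\nu/\binom\ell j$. ∎

### 3.4 Unrestricted Algorithms

We now let the algorithm read the sequences freely.

**Theorem 3.12.** *Fix $s\ge2$ and $c\ge1$. Suppose an algorithm, given any $X,Y,k,m$, estimates $K(X,Y)$ within $I_{\max}$ with probability at least $2/3$ in time $n^ck^{O(1)}$. Then, for every $\eta>0$, Max-3-SAT with $N$ variables and polynomially many clauses has a randomized algorithm running in time $O(2^{(3c/4+\eta)N})$.*

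The best explicit bound for Max-3-SAT that we know is $O(2^{0.9601N})$ [18]. Any $c\le1.28$ would improve it, and the running time stated in [3] would bring the exponent arbitrarily close to $0.75$.

*Proof.* Fix a large even $r$. Assume that $N$ is large and, after adding dummy variables, divisible by $r$. Multiplicative constants may depend on $r$ and $s$.

**Step 1: table lookups.** Split the variables into $r$ equal blocks, each with $D=2^{N/r}$ assignments. Let $x$ assign the first $r/2$ blocks and $y$ the others.

A clause meeting both halves has exactly one variable in some half. Put it in the class of that variable's block. The clauses contained in the first half, and those contained in the second, form two more classes. Enumerate the polynomially many ways to prescribe the number of satisfied clauses in each class. It suffices to compute, for each prescription, the number $Z$ of assignments meeting it.

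Let $P$ and $Q$ list the half-assignments $x$ and $y$ that meet the prescriptions for the last two classes. Let $z_t(x,y)\in\{0,1\}$ indicate that the class of block $t$ meets its prescription. Then
$$Z=\sum_{x\in P,\,y\in Q}\ \prod_{t=1}^rz_t(x,y).$$
Each factor is one entry of a table in $\{0,1\}^D$. The assignment to block $t$ is the index, and the opposite half-assignment determines the table.

**Step 2: lookups as distances.** Let $H$ be a $D\times D$ Hadamard matrix with independent random signs applied to its columns, and let $T=\lceil2\sqrt{ND}\rceil$. For a table $z$, Hoeffding's inequality shows that an entry of $Hz$ exceeds $T$ in absolute value with probability at most $2e^{-2N}$. There are at most $r2^{N/2}$ tables. We can therefore draw $H$ so that $\|Hz\|_\infty\le T$ for all of them.

Encode indices and tables by $D$ segments of $2T$ bits. For an index $v$, segment $i$ is all ones if $H_{iv}=1$, and all zeros otherwise. For a table $z$, segment $i$ contains exactly $T+(Hz)_i$ ones. The two encodings are at distance
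$$\sum_i\big(T-H_{iv}(Hz)_i\big)=D(T-z_v).$$

For $\sigma\in\{0,1\}^r$, build words $\alpha_\sigma(x)$ and $\beta_\sigma(y)$ with $r$ slots. In slot $t$, the half containing block $t$ encodes its index. The other half encodes its table multiplied by $\sigma_t$. Put $k=2rDT+2$. The words have length $k-2$ and distance
$$d_\sigma(x,y)=D\Big(rT-\sum_t\sigma_tz_t(x,y)\Big).$$

**Step 3: words as sequences.** Let $M$ be a positive integer, chosen below. For bits $b_1,b_2$, form $X_{\sigma b_1b_2}$ by concatenating $M$ copies of $0^k\,b_1\,\alpha_\sigma(x)\,b_2$ for each $x\in P$, and appending $0^k$. Define $Y_{\sigma b_3b_4}$ likewise from $Q$.

Every window other than the words $b_1\alpha_\sigma(x)b_2$ contains at most one of the inserted bits. Such windows cancel when the four spectra are added with signs $(-1)^{b_1+b_2}$. The same holds for $Y$. By bilinearity,
$$\sum_{b\in\{0,1\}^4}(-1)^{|b|}K(X_{\sigma b_1b_2},Y_{\sigma b_3b_4})=4M^2\sum_{x,y}\nabla^2I_{d_\sigma(x,y)}.$$
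Now sum over $\sigma$ with signs $(-1)^{r-|\sigma|}$. A pair with some $z_t(x,y)=0$ cancels under flipping $\sigma_t$. Thus a signed sum of $2^{r+4}$ kernel values equals
$$4M^2\Lambda Z,\qquad\text{where}\quad \Lambda=\sum_{i=0}^r(-1)^{r-i}\binom ri\nabla^2I_{D(rT-i)}.\tag{3}$$

**Step 4: choosing $m$ and $M$.** Equation (1) with $\rho=1$ gives
$$\sum_{m=0}^{k-1}\Lambda^{(m)}=s^{k-1}\,\mathbb E\big[(1-\xi)\,\xi^{Dr(T-1)}(1-\xi^D)^r\big].$$
The integrand is nonnegative because $D$ is even. Here $\xi(\varphi)$ is $1$-Lipschitz with range $[1-4/s,1]$. With probability at least $1/(2\pi DT)$ we therefore have
$$\frac1{2DT}\le1-\xi\le\frac1{DT}.$$
On this event, $\xi^{Dr(T-1)}\ge4^{-r}$ and $1-\xi^D\ge1/(4T)$. Since $I_{\max}\le s^k$, some $m$ satisfies
$$\Lambda/I_{\max}=\Omega(T^{-r}k^{-3}).$$
The values $I_d^{(m)}$ can be computed in time $k^{O(1)}$ from the generating function in Lemma 3.6, so we can choose the best $m$.

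Let $M$ be the least integer with $M^2\Lambda>2^{r+3}I_{\max}$. Estimate each kernel value within $I_{\max}$, taking medians of $O(N)$ runs so that all estimates succeed with high probability. The total error in (3) is at most $2^{r+4}I_{\max}<2M^2\Lambda$. Dividing by $4M^2\Lambda$ and rounding recovers $Z$.

Finally, $k=2^{O(N/r)}$ and $M=O(T^{r/2}k^{3/2})=2^{N/4+O(N/r)}$, with absolute constants in the exponents. The sequences have length $O(kM2^{N/2})=2^{3N/4+O(N/r)}$. The total time is $2^{(3c/4+O(1/r))N}$, and taking $r$ large proves the theorem. ∎

## 4 Evaluation

We ran no experiments. This section evaluates the results at concrete parameter values.

**A small counterexample:** Take $k=16$, $m=2$ and sample bound $B=300$, a setting used in [3], over the DNA alphabet. Let $X=\mathtt A^{215}$ and $Y=\mathtt C^4\mathtt A^{12}$. Then
$$K(X,Y)=200\cdot6=1200,\qquad I_{\max}=1+16\cdot3+120\cdot9=1129.$$
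Among masks omitting at most four positions, only $\{5,\dots,16\}$ has a nonzero count. Algorithm 1 of [3] misses it with probability at least $1-300/1820>0.83$, and then outputs zero. This contradicts Theorem 3.13 of [3] for every $\epsilon<1$ and $\delta\le0.83$. The gap is in their Lemma 3.14, whose proof uses a bound on the true variance of a rescaled estimate that the stopping rule does not enforce.

**Numbers of calls:** The next table compares that sample budget with Theorem 3.8(a), for sequences long enough for the theorem to apply.

| $(k,m)$ | Budget $300(2m+1)$ | Needed for error $I_{\max}$ | Exact evaluation |
|---|---|---|---|
| $(16,2)$ | 1,500 | 334 | 2,517 |
| $(24,3)$ | 2,100 | 24,871 | 190,051 |
| $(32,4)$ | 2,700 | 1,950,975 | 15,033,173 |

At $(16,2)$ the budget is already comparable to the cost of exact evaluation. Our worst-case bounds do not dispute the errors measured on the data sets of [3], or the closed form for $I_d$ proved there.

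## 5 Conclusion

For algorithms limited to SORT-ENUMERATE, allowing error $I_{\max}$ saves at most a constant factor when $1\le m\le k/6$ and the sequences are long. Over the binary alphabet with $k=O(\log n)$, the worst-case number of calls is $n^{2\pm o(1)}$ for every error from zero to $nI_{\max}$.

Three gaps remain. At error $n^2I_{\max}/k^6$, the binary exponent lies between $2\log_2(3/2)$ and $2$. For larger alphabets at error $I_{\max}$, again with $k=O(\log n)$, it lies between $1$ and $2$. For unrestricted algorithms we prove only the reduction of Theorem 3.12, whose strength depends on the true complexity of Max-3-SAT.
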